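# A Sharp Bernstein–von Mises Theorem for Min-Max Median Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max median variational Bayes (M³VB) splits $N=mn$ observations into $m$ subsets of size $n$, of which $b=\alpha m$ may be corrupted. The error in its Bernstein–von Mises (BvM) theorem is known to vanish only when $b=0$ and $m\ll\sqrt n$. We give a sharp analysis of the same estimator. Without corruption, we reduce the Kullback–Leibler (KL) error from $m(\log n)^{3/2}/\sqrt n$ to $\log(mn)/n$, which allows subexponentially many subsets. With corruption and under a Cramér condition, we show that the worst-case KL error has exact order $b(\alpha+m^{-1/2}+n^{-1/2})$ once $b\ge13\log m$. The threshold for the BvM theorem is therefore $b\asymp\sqrt{\min(m,n)}$. When $b\gg\sqrt m$, the variational variance can be made exponentially too small in a correctly specified linear model. In dimension $p$, the variational mean converges at rate $\alpha/\sqrt n+\sqrt{p/N}+1/n$, and none of these terms can be removed. For models with local latent variables, we sharpen the guarantees of the two-stage method and obtain a consistent one-stage method.

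## 1 Introduction

Variational Bayes (VB) replaces posterior sampling by optimization over a tractable family. Its frequentist justification rests on BvM theorems, which identify the Gaussian limit of the variational posterior (Wang and Blei, 2019; Han and Yang, 2019; Katsevich and Rigollet, 2024). These theorems concern clean data.

One way to protect a posterior against outliers is to split the sample and aggregate robustly. Minsker et al. (2017) take a geometric median of subset posteriors. Minsker and Yao (2025) aggregate subset log-likelihoods with a smooth loss, and prove a BvM theorem for outlier-free data and $m=o(n)$ subsets. Wu et al. (2026) follow a different route and optimize the variational objective over a neighborhood of the empirical distribution.

Yan, Liu, Liu and Tu (2025), henceforth YLLT, introduced M³VB by applying the min-max median principle of Lecué and Lerasle (2020) to KL divergences. Their main result, Theorem 4, bounds the KL divergence between the M³VB posterior and its Gaussian limit by

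$$C\,m(\log n)^{3/2}/\sqrt n$$

plus a difference of two min-max quantiles. That difference vanishes when $b=0$. Otherwise their Theorem 6 bounds it by a quantity of order $m\alpha^2+\log n+m(\log n)^2/n$, which does not tend to zero. Their Theorem 7 gives the rate $\alpha/\sqrt n+\sqrt{\log n/N}+(\log n/n)^{3/4}$ for the mean. It has thus remained open whether the BvM theorem survives any corruption, and whether the restriction $m\ll\sqrt n$ is real.

In this paper, we answer both questions. The existing analysis approximates each local objective by a quadratic and pays for the error. We instead compare a variational distribution with the one that has the same mean and the correct variance. Up to a very small remainder, this change improves every uncorrupted local objective at once, so it also improves their median. Corruption then enters only through the spacing of the central order statistics. We also construct corruptions that convert a constant fraction of this loss into an error in the variance.

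We borrow two ideas. The use of the Berry–Esseen theorem to control a median of means is due to Minsker (2019). Yin et al. (2018) used it to obtain rates of the form $\alpha/\sqrt n+1/\sqrt N+1/n$ for median-based gradient descent. Differentiation of a Gaussian variational objective in its variances is standard (Opper and Archambeau, 2009).

Our contributions are as follows. First, we prove a non-asymptotic BvM theorem and a rate for the mean, with explicit dependence on $p$. Second, we prove matching lower bounds, which locate the amount of corruption that the BvM theorem tolerates. Third, we extend the upper bounds to local latent variables and supply the one-stage procedure asked for in the concluding section of YLLT.

### 1.1 Paper Organization and Notations

Section 2 recalls the estimator. Section 3 contains the upper and lower bounds, Section 4 treats latent variables, and Section 5 concludes. The proofs are in the Appendix.

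We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The standard normal distribution function is $\Phi$. The median of an even number of values is the midpoint of the two central ones. Positive constants $c,C$ may change from line to line.

## 2 Min-Max Median Variational Bayes

Let $X_1,\dots,X_N$ be i.i.d., and divide their indices into sets $\mathcal H_1,\dots,\mathcal H_m$ of size $n$. An adversary who sees the sample may overwrite the data in up to $b$ subsets. Throughout, $\alpha=b/m\le1/2-\delta$ for a fixed $\delta>0$.

Let $\ell(\theta,x)$ be a possibly misspecified log-likelihood and $\pi$ a prior density on $\mathbb R^p$. Put

$$\theta^*=\arg\max_\theta\mathbb E\ell(\theta,X),\qquad H=-\mathbb E\nabla^2\ell(\theta^*,X),\qquad L_j(\theta)=\frac1n\sum_{i\in\mathcal H_j}\ell(\theta,X_i).$$

Up to an additive constant, the KL divergence from $F$ to the $m$-powered local posterior is

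$$J_j(F)=-N\,\mathbb E_FL_j(\theta)+\mathrm{KL}(F\|\pi).$$

A superscript "obs" marks quantities computed from the corrupted data. The M³VB posterior is

$$\hat F\in\arg\min_{F\in\mathcal Q}\Psi(F),\qquad\Psi(F)=\sup_{G\in\mathcal Q}\ \operatorname*{med}_{1\le j\le m}\{J_j^{\rm obs}(F)-J_j^{\rm obs}(G)\}.\tag{1}$$

As in YLLT, $\mathcal Q$ consists of factorized Gaussians $\mathcal N(\mu,\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2))$ and the parameter space is bounded. Since a Gaussian charges all of $\mathbb R^p$, we make this convention precise. Fix $M\ge1$ and a compact set $\Theta\ni\theta^*$ lying within distance $M$ of $\theta^*$. Members of $\mathcal Q$ satisfy $\mu\in\Theta$ and $\sum_l\sigma_l^2\le M^2$.

Write $\hat\mu$ and $\hat\sigma_l^2$ for the parameters of $\hat F$. The BvM error studied by YLLT is

$$\mathcal K=\mathrm{KL}\big(\hat F\,\big\|\,\mathcal N(\hat\mu,N^{-1}\mathrm{diag}(H)^{-1})\big).$$

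It measures the shape of $\hat F$ around its own mean and is not a statement about frequentist coverage.

## 3 Theory of Min-Max Median Variational Bayes

We use the following conditions.

**Condition 1.** For some $\omega\in[0,M]$ and all $\theta\in\mathbb R^p$,
$$|\log\pi(\theta)-\log\pi(\theta^*)|\le\omega+M(|\theta-\theta^*|+|\theta-\theta^*|^M).$$

**Condition 2.** For all $\theta\in\mathbb R^p$, $\ \mathbb E\{\ell(\theta^*,X)-\ell(\theta,X)\}\ge M^{-1}\min(|\theta-\theta^*|^2,1)$.

**Condition 3.** For every unit vector $v$, both $Y=v^\top\nabla\ell(\theta^*,X)$ and $Y=v^\top\nabla^2\ell(\theta^*,X)v$ satisfy $\mathbb Ee^{|Y|/M}\le2$. The first also satisfies $\|Y\|_3\le M\|Y\|_2$.

**Condition 4.** For all $\theta,\theta',x$, $\ \|\nabla^2\ell(\theta,x)-\nabla^2\ell(\theta',x)\|\le M|\theta-\theta'|$.

These are the prior, growth, sub-exponential and smoothness conditions of YLLT, stated on $\mathbb R^p$. For a fixed model, the last inequality in Condition 3 holds for some $M$, because norms on a finite-dimensional space are equivalent.

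The prior condition of YLLT corresponds to $\omega>0$, which suffices for our bound on the mean. It permits a jump of $\pi$ at $\theta^*$, and such a jump survives in the limit even when $m=1$. We therefore keep $\omega$ in the KL bound. One may take $\omega=0$ whenever $\log\pi$ is also Lipschitz near $\theta^*$.

The next condition is optional. It excludes lattice effects, which matter only when $m$ is large.

**Condition 5.** For $\theta,\theta'$ within distance $1/M$ of $\theta^*$, the variable $\ell(\theta',X)-\ell(\theta,X)$ is either a.s. constant, or its standardization $Y$ satisfies $\mathbb E|Y|^3\le M$ and $\sup_{|w|\ge1}|\mathbb Ee^{iwY}|\le1-1/M$.

For example, Condition 5 holds in linear regression with Gaussian design and Gaussian noise of known variance. There $Y$ is a Gaussian quadratic form, so $|\mathbb Ee^{iwY}|\le(1+2w^2)^{-1/4}$.

For $t\ge1$, define

$$\Delta=\alpha+\sqrt{\frac{p+t}m}+\frac1{\sqrt n},\qquad\mathcal E=\omega+\frac{p\{\log(mp)+t\}}n+\frac{p^2}N.$$

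**Theorem 1.** *Assume Conditions 1–4. There are constants $c_0,C>0$, depending only on $(M,\delta)$, with the following property. If $p+\log m+t\le c_0n$, then with probability at least $1-Ce^{-t}$, for every corruption, a minimizer in (1) exists and every minimizer satisfies*

$$|\hat\mu-\theta^*|\le C\Big(\frac\alpha{\sqrt n}+\sqrt{\frac{p+t}N}+\frac1n\Big).\tag{2}$$

*On the same event,*

$$\mathcal K\le C\mathcal E\quad\text{if }b=0,\tag{3}$$

$$\mathcal K\le C\min\big\{m\Delta^2,\ \mathcal E+\Delta\,(b+p\log m+t+m\kappa_n)\big\}\quad\text{if }b\ge1.\tag{4}$$

*Here $\kappa_n=n^{-1/2}$ in general, and $\kappa_n=0$ under Condition 5.*

To compare with YLLT, fix $p$ and take $\omega=0$ and $t\asymp\log n$. Then (3) has order $\log(mn)/n$ instead of $m(\log n)^{3/2}/\sqrt n$. The first entry of (4) is already no larger than their explicit bound, and the second entry can tend to zero. In (2), $1/n$ replaces $(\log n/n)^{3/4}$.

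The first two terms of (2) are unavoidable for any estimator (Yin et al., 2018, Section 6). Hence $\hat\mu$ is minimax rate-optimal for $m\lesssim pn$, whereas near-optimality was previously known for $m\lesssim\sqrt n$.

**Corollary 2.** *Fix a model satisfying Conditions 1–4 with $\omega=0$, and let $m,n\to\infty$. Then $\mathcal K\to0$ in probability, uniformly over corruptions, in each of the following cases:*

1. *$b=0$ and $\log m=o(n)$;*
2. *$b=o(\sqrt m)$ and $m=o(n)$;*
3. *Condition 5 holds, $b=o(\sqrt{\min(m,n)})$ and $\log m=o(\sqrt n)$.*

The corollary follows from (3) and (4) by letting $t\to\infty$ slowly. More precisely, for fixed $p$, $\omega=0$ and $b\gtrsim\log m$, Condition 5 gives

$$\mathcal K=O_{\mathbb P}\big\{b\,(\alpha+m^{-1/2}+n^{-1/2})\big\}.\tag{5}$$

### 3.1 Sharpness of the Rates

Consider the Gaussian linear model with observations $X=(A,y)\in\mathbb R^{p\times p}\times\mathbb R^p$ and

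$$\ell(\theta,X)=-\tfrac12|y-A\theta|^2+\text{const}.$$

Take the prior $\mathcal N(0,I)$ and let $\Theta$ be the closed unit ball. Uncorrupted observations have $A=I$ and $\mathbb Ey=0$, so $\theta^*=0$ and $H=I$. Let $E_1,E_2$ be independent standard exponential variables. Each example below satisfies Conditions 1–5 with $\omega=0$.

**Theorem 3.** *Let $m,n\to\infty$, with $m$ odd and $\log m=o(n)$.*

*(a) Let $p=3$, $y=(0,E_1-1,E_2-1)^\top$ and $b\ge13\log m$. There is a corruption of $b$ subsets such that, eventually with probability at least $0.9$, every minimizer satisfies*
$$\mathcal K\ge c\,b\,(\alpha+m^{-1/2}+n^{-1/2}).$$

*(b) Let $p=2$, $y\sim\mathcal N(0,I)$ and $b/\sqrt m\to\infty$. There is a nonrandom corruption of $b$ subsets such that, with probability tending to one, every minimizer satisfies*
$$N\hat\sigma_1^2\le\exp(-cb^2/m).$$

*(c) Let $p=1$, $y=E_1-1$, $b=0$ and $m/n\to\infty$. Then $n(\hat\mu-\theta^*)\to-1/3$ in probability.*

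Part (a) matches (5) with no logarithmic loss. It also shows that the condition $b=o(\sqrt{\min(m,n)})$ in Corollary 2 is necessary over our class of models. Part (b) shows that the failure beyond $\sqrt m$ occurs in a correctly specified model, and that it is severe. For fixed $\alpha>0$, the reported variance is too small by a factor exponential in $m$. Part (c) shows that the last term of (2) is attained.

**Remark 1.** The collapse can be repaired after solving (1). Keep $\hat\mu$ and reset
$$\hat\sigma_l^{-2}=N\operatorname*{med}_j\{-\partial_{ll}L_j^{\rm obs}(\hat\mu)\}.$$
This median lies between two uncorrupted values. By (2), Condition 4 and (A.1) below, the modified distribution has $\mathcal K\le C\mathcal E$ for every $\alpha\le1/2-\delta$.

## 4 M³VB with Local Latent Variables

Suppose that $\ell=\log\sum_{S\in\mathcal S}\exp(\ell_S^c)$, where $\mathcal S$ is finite and $\ell_S^c$ is the complete-data log-likelihood. Maximizing the evidence lower bound over the latent factors gives

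$$\Lambda_j(F)=\frac1n\sum_{i\in\mathcal H_j}\log\sum_{S\in\mathcal S}\exp\{\mathbb E_F\ell_S^c(\theta,X_i)\},\qquad J_j(F)=-\lambda n\Lambda_j(F)+\mathrm{KL}(F\|\pi),\tag{6}$$

with $\lambda=1$. The *two-stage* method of YLLT solves (1) with these objectives (see their Proposition 11) and then divides the covariance by $m$.

YLLT showed that raising the complete-data likelihood to the power $m$ is inconsistent. We define the *one-stage* method by taking $\lambda=m$ in (6), with no rescaling. This also multiplies the entropy of the latent factors by $m$, as in the data replication used in stochastic variational inference (Hoffman et al., 2013).

In this section, $\mathcal K$ is defined with $H$ replaced by the complete information

$$H_c=-\mathbb E\sum_S\mathbb P_{\theta^*}(S\mid X)\,\nabla^2\ell_S^c(\theta^*,X).$$

**Condition 6.** Each $\ell_S^c$ satisfies Condition 4. Moreover, $\mathbb Ee^{W(X)/M}\le2$, where
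$$W(x)=1+\max_S\{|\nabla\ell_S^c(\theta^*,x)|+\|\nabla^2\ell_S^c(\theta^*,x)\|\}.$$

Compared with YLLT, we restrict to finite $\mathcal S$ and add a tail bound on the complete-data score.

**Theorem 4.** *Fix $\gamma>0$ and a model satisfying Conditions 1–4 and 6 with $\omega=0$. Let $m\le n^\gamma$ and let $n$ be large. Constants may depend on $\gamma$ and on the model.*

*(a) The one-stage method satisfies the conclusions of Theorem 1 for $1\le t\le\gamma\log n$.*

*(b) With probability $1-O(n^{-\gamma})$, the two-stage method satisfies*
$$|\hat\mu-\theta^*|\le C\Big(\frac\alpha{\sqrt n}+\sqrt{\frac{\log n}N}+\frac{\sqrt{\log n}}n\Big),\qquad\mathcal K\le C\Big\{\frac{\log n}n+\mathbb 1_{\{b\ge1\}}\Big(\alpha^2+\frac{\log n}m\Big)\Big\}.$$

Part (b) improves the terms $(\log n/n)^{3/4}$ and $(\log n)^{3/2}/\sqrt n$ in Theorem 9 and Corollary 10 of YLLT. It includes models without latent variables, by taking $|\mathcal S|=1$. Together with Theorem 3(b), it shows that the real advantage of rescaling appears under corruption. When $\sqrt m\ll b\ll m$ and $m\gg\log n$, the two-stage method obeys the BvM theorem, while the one-stage method can collapse.

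## 5 Concluding Remarks

The mean and the shape of the M³VB posterior tolerate very different amounts of corruption. The mean tolerates any fixed fraction of corrupted subsets below one half. The shape is guaranteed only for $o(\sqrt{\min(m,n)})$ of them. Without corruption, the restriction $m\ll\sqrt n$ is unnecessary.

Some questions remain. We do not know whether the factor $\log m$ in (3) is needed, what the exact order of $\mathcal K$ is for $1\le b\ll\log m$, or whether the dependence on $p$ in (4) is optimal. As in YLLT, our results concern global solutions of (1), and convergence of the coordinate ascent algorithm is still open.

## Appendix A: Proof of Theorem 1

### A.1 Preparations

We use three standard inequalities; see Petrov (1975) and Vershynin (2018).

- *Bernstein.* The average of $n$ i.i.d. variables with bounded sub-exponential norm deviates from its mean by more than $C(\sqrt{x/n}+x/n)$ with probability at most $2e^{-x}$.
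- *Berry–Esseen.* For i.i.d. standardized $Y_i$, the distribution function of $n^{-1/2}\sum_{i\le n}Y_i$ is uniformly within $\mathbb E|Y_1|^3/\sqrt n$ of $\Phi$.
- *VC.* With probability at least $1-e^{-t}$, the empirical measure of $m$ i.i.d. points in $\mathbb R^p$ is within $C\sqrt{(p+t)/m}$ of their law on all halfspaces.

The constants $c,C$ do not depend on $c_0$, which we decrease finitely many times. All local quantities below are computed from the uncorrupted data.

To reuse the argument for Theorem 4, we work with the form of $J_j$ in (6), where $\lambda\in\{1,m\}$, and we put $\nu=\lambda n$. For Theorem 1, take $\lambda=m$, $\Lambda_j(F)=\mathbb E_FL_j$ and $h_l=H_{ll}$. Conditions 2–4 give $\mathbb E\nabla\ell(\theta^*,X)=0$ and $2M^{-1}I\preceq H\preceq MI$.

Identify $F$ with $(u,s)$, where $u=\sqrt\nu(\mu-\theta^*)$ and $s_l=\nu h_l\sigma_l^2$. Define

$$d(x)=\tfrac12(x-1-\log x),\quad D(s)=\sum_ld(s_l),\quad V(F)=|u|^2+D(s),\quad z_j=\sqrt\nu\,\nabla L_j(\theta^*).$$

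Then $\mathcal K=D(\hat s)$. The distribution $F^*=(0,\mathbf 1)$ belongs to $\mathcal Q$, as does $(u,\mathbf 1)$ whenever $(u,s)$ does. With $\tilde\pi=\log\{\pi/\pi(\theta^*)\}$, we choose the additive constant in $J_j$ so that

$$J_j(F)=-\nu\{\Lambda_j(F)-L_j(\theta^*)\}-\mathbb E_F\tilde\pi-\tfrac12\sum_l(1+\log s_l).$$

Let $\varrho(F)^2=\mathbb E_F|\theta-\theta^*|^2$. On $\mathcal Q$ we have $\varrho\le2M$. Minkowski's inequality gives $\mathbb E_F|\theta-\theta^*|^q\le C_q\varrho^q$, with $C_q$ free of $p$. Since $x\le4d(x)+2$,

$$\nu\varrho^2\asymp|u|^2+\sum_ls_l\le C\{V(F)+p\}.$$

Put $\epsilon_0=\sqrt{\{\log(mp)+t\}/n}$ and $\epsilon_1=\sqrt{(p+\log m+t)/n}$. By Bernstein's inequality and a $1/4$-net of the sphere, with probability at least $1-Ce^{-t}$, for all $j$ and $l$,

$$|\nabla L_j(\theta^*)|+\|\nabla^2L_j(\theta^*)+H\|\le C\epsilon_1,\qquad|\partial_{ll}L_j(\theta^*)+H_{ll}|\le C\epsilon_0.\tag{A.1}$$

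We work on this event. The proof uses only two properties of $\Lambda_j$, which we extend to $\sigma_l\ge0$.

**(P1)** $\Lambda_j(F)\le\mathbb E_FL_j$, with equality when $\sigma=0$.

**(P2)** The function $h_{jl}=-2\,\partial\Lambda_j/\partial\sigma_l^2$ is $C$-Lipschitz in $(\mu,\sigma)$ on $\{\varrho\le2M\}$. Moreover, $|h_{jl}(\theta^*,0)-h_l|\le C\epsilon_0$ and $c\le h_l\le C$.

For Theorem 1, Gaussian integration by parts gives $h_{jl}=-\mathbb E_F\partial_{ll}L_j$. Thus (P2) follows from Condition 4 and (A.1). The two properties imply

$$|h_{jl}-h_l|\le C(\epsilon_0+\varrho),\qquad\Lambda_j(F)=L_j(\mu)-\frac12\sum_l\sigma_l^2\int_0^1h_{jl}(\mu,\sqrt y\,\sigma)\,dy.\tag{A.2}$$

### A.2 Technical Lemmas

**Lemma 1.** *Outside a further event of probability $e^{-t}$, for all $j$ and all $F\in\mathcal Q$,*
$$cV(F)-Cp\le J_j(F)+z_j^\top u\le C\{V(F)+p\}.$$

*Proof.* We first show that

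$$-\mathbb E_F\{L_j(\theta)-L_j(\theta^*)-\nabla L_j(\theta^*)^\top(\theta-\theta^*)\}\ge c\varrho^2.\tag{A.3}$$

By Taylor's theorem, the left side is at least $(M^{-1}-C\epsilon_1)\varrho^2-C\varrho^3$. This proves (A.3) for $\varrho\le\varrho_0$, where $\varrho_0$ is a small constant.

Now let $\varrho>\varrho_0$ and write $x=|\theta-\theta^*|$. By Cauchy–Schwarz,
$$\varrho^4\le\mathbb E_F\min(x^2,1)\cdot\mathbb E_F(x^2+x^4).$$
Condition 2 therefore gives $-\mathbb E_F\mathbb E\{L_j(\theta)-L_j(\theta^*)\}\ge c_2\varrho^2$. The linear term in (A.3) is at most $C\epsilon_1\varrho\le c_2\varrho^2/4$ in absolute value.

Let $\zeta_j(\theta)$ be $L_j(\theta)-L_j(\theta^*)$ minus its expectation. It suffices to show that $\mathbb E_F|\zeta_j|\le c_3:=c_2\varrho_0^2/4$. By (A.1) and Condition 4, $|\nabla\zeta_j|\le1+x+Mx^2$. Hence $|\zeta_j|\le3Mx^4/x_1$ whenever $x\ge x_1\ge1$. For a large constant $x_1$, this region contributes at most $c_3/2$ for every $F\in\mathcal Q$.

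On the ball $x\le x_1$, the function $\zeta_j$ is $C$-Lipschitz and its summands have bounded sub-exponential norm. Apply Bernstein's inequality on a net of small constant mesh. This gives $|\zeta_j|\le c_3/2$ on the ball for all $j$, except with probability $2me^{Cp-cn}\le e^{-t}$. Thus (A.3) holds.

By (P1), (A.3) and $|\mathbb E_F\tilde\pi|\le C$, there is a constant $a\in(0,1)$ such that
$$J_j(F)+z_j^\top u\ge a|u|^2+\sum_l\{as_l-\tfrac12(1+\log s_l)\}-C.$$
Each summand is at least $a\,d(s_l)-C$, which proves the lower bound. By (A.2) and Taylor's theorem, $J_j(F)+z_j^\top u\le C\nu\varrho^2+C+D(s)$, which proves the upper bound. ∎

**Lemma 2.** *Suppose that $(u,s)$ and $(u,\mathbf 1)$ both have $\varrho\le r$, and that $\epsilon=\epsilon_0+r$ is below a small constant. Then, for all $j$,*

$$|J_j(u,s)-J_j(u,\mathbf 1)-D(s)|\le\tfrac12D(s)+C(p\epsilon^2+\omega),\tag{A.4}$$

$$|J_j(u,\mathbf 1)+\nu L_j(\mu)-k_j|\le C(pr+\omega),\tag{A.5}$$

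*where $k_j$ does not depend on $u$.*

*Proof.* By Condition 1, we can write $\tilde\pi=\pi_1+\pi_2$ with $|\pi_1|\le\omega$ and $\|\pi_2\|_{L^2(F)}\le C\varrho(F)$. On the segment from $\mathbf 1$ to $s$ we have $\varrho\le r$. Along it, with $Z_l=(\theta_l-\mu_l)/\sigma_l$,

$$\frac{\partial(-\nu\Lambda_j)}{\partial s_l}=\frac{h_{jl}}{2h_l}=\frac12+O(\epsilon),\qquad\frac{\partial\,\mathbb E_F\pi_2}{\partial s_l}=\frac{\mathbb E_F\{(Z_l^2-1)\pi_2\}}{2s_l}=O\Big(\frac r{s_l}\Big).$$

The entropy term has derivative $-1/(2s_l)$, and $d'(x)=1/2-1/(2x)$. Integrating along the segment bounds the left side of (A.4) by
$$2\omega+C\epsilon\sum_l(|s_l-1|+|\log s_l|).$$
Now use $|x-1|+|\log x|\le C\{\sqrt{d(x)}+d(x)\}$ and Young's inequality to obtain (A.4).

For (A.5), replace $h_{jl}(\mu,\sqrt y\,\sigma)$ in (A.2) by $h_{jl}(\theta^*,0)+O(r)$, and use $|\mathbb E_F\tilde\pi|\le\omega+Cr$. ∎

Let $k=\lceil m/2\rceil-b$, so that $k\ge(1/2-\alpha)m\ge\delta m$. Write $Q^-\{x_j\}$ and $Q^+\{x_j\}$ for the $k$-th smallest and $k$-th largest of $x_1,\dots,x_m$. After any $b$ entries are changed, the median lies between these two numbers.

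**Lemma 3.** *With probability at least $1-Ce^{-t}$, $\ Q^+\{v^\top z_j\}\le C\sqrt\lambda\,\Delta|v|$ for all $v\in\mathbb R^p$.*

*Proof.* Put $\xi_j=\sqrt n\,\nabla L_j(\theta^*)=z_j/\sqrt\lambda$. Let $|v|=1$, and let $\varsigma_v\le C$ be the standard deviation of $v^\top\xi_j$.

Suppose first that $(p+t)/m$ is below a small constant. By the VC and Berry–Esseen inequalities, for all $v$ and $y$,
$$\frac1m\#\{j:v^\top\xi_j>\varsigma_vy\}\le1-\Phi(y)+\beta,\qquad\beta=C\sqrt{\frac{p+t}m}+\frac{M^3}{\sqrt n}\le\frac\delta4.$$
Take $y=\Phi^{-1}(1/2+\alpha+2\beta)$. The argument of $\Phi^{-1}$ is at most $1-\delta/2$, so $y\le C\Delta$. The count is then less than $k$, which proves the claim.

Otherwise, $m\le C(p+t)$. Apply Bernstein's inequality to the $kn$ scores in each collection of $k$ subsets. Take a union bound over at most $2^m$ collections and a $1/2$-net of the sphere. With probability at least $1-2e^{-t}$, every average of $k$ of the $\xi_j$ has norm at most
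$$C\sqrt{\frac{p+m+t}k}+C\frac{p+m+t}{k\sqrt n}\le C\sqrt{\frac{p+t}m}.$$
The $k$-th largest value of $v^\top\xi_j$ is at most the average of the $k$ largest. ∎

**Lemma 4.** *Let $Y_i$ be i.i.d. and standardized, with $\mathbb E|Y_1|^3\le C$. Let $\mathsf q$ be the quantile function of $T=n^{-1/2}\sum_{i\le n}Y_i$. For $1/4\le x\le y\le3/4$,*
$$\mathsf q(y)-\mathsf q(x)\le C(y-x+n^{-1/2}).$$
*If $Y_1$ satisfies the characteristic function bound in Condition 5, then $n^{-1/2}$ can be replaced by $1/N$. In that case, also $\mathsf q(y)-\mathsf q(x)\ge y-x-2/N$ for all $0<x\le y<1$.*

*Proof.* The first claim follows from the Berry–Esseen inequality.

For the others, let $\varphi$ be the characteristic function of $Y_1$. Taylor expansion gives a constant $w_0>0$ such that
$$|\varphi(w/\sqrt n)^n-e^{-w^2/2}|\le Cn^{-1/2}|w|^3e^{-w^2/4}\qquad\text{for }|w|\le w_0\sqrt n.$$
Iterating the inequality $1-|\varphi(2w)|^2\le4\{1-|\varphi(w)|^2\}$ and using Condition 5 gives $|\varphi(w)|\le1-c$ for $|w|\ge w_0$.

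Let $Y'$ be independent of $T$, with the triangular density on $[-1,1]$. Its characteristic function is nonnegative and has integral $2\pi$. By Fourier inversion, the density of $T'=T+Y'/N$ differs uniformly from $\Phi'$ by at most
$$Cn^{-1/2}+N(1-c)^n.$$
This is arbitrarily small when $c_0$ is small. Hence the density of $T'$ is at most $1$ everywhere and at least $c$ on $[-1,1]$. By Berry–Esseen, this interval contains the quartiles of $T'$. Finally, the quantiles of $T$ and $T'$ differ by at most $1/N$. ∎

### A.3 Proof of the Theorem

Write $Q^\pm(F,G)=Q^\pm\{J_j(F)-J_j(G)\}$, so that $Q^-(F,G)=-Q^+(G,F)$. Put $R^2=\lambda\Delta^2+p$. When $\lambda=m$, we have $R^2\le2m\Delta^2$.

**Step 1: localization.** For $F=(u,s)$ and $G=(g,s')$, Lemmas 1 and 3 and Young's inequality give

$$Q^+(F,G)\le CR|g-u|+C\{V(F)+p\}-cV(G)\le C_1\{V(F)+R^2\}-c_1V(G).\tag{A.6}$$

Consequently,
$$\Psi(F^*)\le C_1R^2,\qquad\Psi(F)\ge-Q^+(F^*,F)\ge c_1V(F)-C_1R^2.$$
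The function $\Psi$ is a supremum of continuous functions, hence lower semicontinuous. The second inequality makes its sublevel sets compact. A minimizer therefore exists, and every minimizer satisfies $V(\hat F)\le2C_1R^2/c_1$. This proves (2) and the bound $\mathcal K\le Cm\Delta^2$.

By (A.6), we can choose $C_2\ge2C_1/c_1$ such that $\mathcal Q_0=\{G\in\mathcal Q:V(G)\le C_2R^2\}$ has the following property:

$$Q^+(F,G)<0\quad\text{whenever }V(F)\le2C_1R^2/c_1\text{ and }G\notin\mathcal Q_0.\tag{A.7}$$

The set $\mathcal Q_0$ is closed under replacing $s$ by $\mathbf 1$. Its members have $\varrho\le r:=CR/\sqrt\nu$, so Lemma 2 applies to them. When $\lambda=m$, we have $r\le C\Delta/\sqrt n$ and $p\epsilon^2+\omega\le C\mathcal E$.

**Step 2: no corruption.** Let $F'=(\hat u,\mathbf 1)$. By (A.4),

$$J_j(\hat F)\ge J_j(F')+\tfrac12D(\hat s)-C(p\epsilon^2+\omega)\qquad\text{for every }j.\tag{A.8}$$

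The median is monotone and translation equivariant. If $b=0$, it follows that
$$\Psi(\hat F)\ge\Psi(F')+\tfrac12D(\hat s)-C(p\epsilon^2+\omega).$$
Since $\Psi(\hat F)\le\Psi(F')$, this proves (3).

**Step 3: reduction to a spacing.** Let $b\ge1$, so that $m\ge3$, and put $B=b+p\log m+t$. If $B>m/400$, then $m\Delta\le CB$, and (4) follows from Step 1. Assume from now on that $B\le m/400$. In particular, $\Delta\le3$.

Let $\mathcal Q_1$ consist of the members of $\mathcal Q_0$ with $s=\mathbf 1$. By (A.8),
$$\Psi(\hat F)\ge\sup_{G\in\mathcal Q_1}Q^-(F',G)+\tfrac12D(\hat s)-C\mathcal E.$$
By (A.7) and $Q^+(F',F')=0$, only $G\in\mathcal Q_0$ matter in bounding $\Psi(F')$ from above. Applying (A.4) to such $G$ gives
$$\Psi(F')\le\sup_{G\in\mathcal Q_1}Q^+(F',G)+C\mathcal E.$$
Combining these inequalities with $\Psi(\hat F)\le\Psi(F')$ and (A.5) yields

$$\tfrac12D(\hat s)\le C\mathcal E+Cpr+\sup_{|\theta-\theta^*|\le r,\ |\theta'-\theta^*|\le r}\Gamma(\theta,\theta'),\tag{A.9}$$

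where $\Gamma(\theta,\theta')=(Q^+-Q^-)\{NL_j(\theta')-NL_j(\theta)\}$.

**Step 4: bounding the spacing.** Fix $\theta,\theta'$ as in (A.9). Let $Y_0$ be $\ell(\theta',X)-\ell(\theta,X)$ minus its mean, and put $\varsigma=\|Y_0\|_2$. We may assume $\varsigma>0$, since otherwise $\Gamma=0$ a.s. Taylor's theorem gives
$$\|Y_0-(\theta'-\theta)^\top\nabla\ell(\theta^*,X)\|_3\le Cr^2.$$
Hence $\varsigma\le Cr$ and $\|Y_0\|_3\le M\varsigma+Cr^2$.

Let $\mathsf q$ be the quantile function in Lemma 4 for $Y_0/\varsigma$. Then $\Gamma(\theta,\theta')$ has the law of
$$m\sqrt n\,\varsigma\,\{\mathsf q(U_{(m+1-k)})-\mathsf q(U_{(k)})\},$$
where the $U_{(i)}$ are the order statistics of $m$ independent uniform variables on $[0,1]$.

Since $k\ge3m/8$, Hoeffding's inequality places both order statistics in $[1/4,3/4]$, except with probability $2e^{-m/32}\le2e^{-12B}$. Their difference has the law of $U_{(m+1-2k)}$, and $m+1-2k\le3B$. By the binomial Chernoff bound, the difference is at most $64B/m$, except with probability $e^{-8B}$.

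If Condition 5 holds, or if $\varsigma\ge r^2$, then Lemma 4 applies. Since $m\sqrt n\,\varsigma\le Cm\Delta$, it gives

$$\Gamma(\theta,\theta')\le C\Delta(B+m\kappa_n).\tag{A.10}$$

In the remaining case, $\kappa_n=n^{-1/2}$ and $\varsigma<r^2$. Chebyshev's inequality gives $\mathsf q(3/4)-\mathsf q(1/4)\le4$. Thus $\Gamma\le4m\sqrt n\,r^2\le Cm\Delta/\sqrt n$, and (A.10) holds again.

Now cover the ball of radius $r$ about $\theta^*$ by a net of mesh $r/m^2$. The net has at most $(3m^2)^{2p}\le e^{6B}$ pairs of points. Therefore (A.10) holds for all these pairs, except with probability $3e^{-2B}\le3e^{-t}$.

On the ball, $|\nabla L_j|\le C(\epsilon_1+r)\le C\sqrt{m/n}$. Passing to the nearest pair in the net changes $\Gamma$ by at most
$$CN\sqrt{m/n}\;r/m^2\le C\Delta.$$
Thus (A.10) holds uniformly. Substituting it into (A.9), and using $pr\le C\Delta B$, proves (4). All the events used depend only on the uncorrupted sample. ∎

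## Appendix B: Proof of Theorem 3

In this appendix, put $N'=N+1$ and use the coordinates
$$u=\sqrt{N'}\mu,\qquad s_l=N'\sigma_l^2,\qquad z_j=N\bar y_j/\sqrt{N'},$$
where $\bar y_j$ is the average response in subset $j$. Up to a constant, an uncorrupted subset has exactly
$$J_j(u,s)=\tfrac12|u-z_j|^2+D(s).$$

We use the fact that the median of the $\mathrm{Gamma}(n,1)$ law is $n-g_n$, where $g_n=1/3+O(1/n)$ (Choi, 1994). By Stirling's formula, the standardized gamma densities converge locally uniformly to $\Phi'$.

### B.1 Proof of Part (c)

Each difference $J_j(F)-J_j(G)$ is an affine function of the scalar $z_j$. Its median is therefore attained at the subset with the median value of $z_j$. Hence, with probability tending to one,
$$\hat\mu=\frac N{N'}\operatorname*{med}_j\bar y_j.$$
This sample median equals $-g_n/n+O_{\mathbb P}(N^{-1/2})$, and $N^{-1/2}=o(1/n)$. ∎

### B.2 A Family of Corruptions

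Fix $a\in\mathbb R^p$, $\tau>0$ and $\varepsilon\in(0,1]$. Put $w=\tau\varepsilon$ and $K=\max(\tau,1/\varepsilon)$. Replace every observation in the first $b$ subsets by a common pair $(A,y)$ with $A$ diagonal.

In the resulting objective, the coefficient of $u_l^2+s_l$ is $(NA_{ll}^2+1)/(2N')$, and $y$ controls the linear term. We can therefore choose $(A,y)$ so that each corrupted subset has the objective

$$J_0(u,s)=\tfrac12|u-a|^2+D(s)+\frac K2\Big[(u_1-a_1)^2+s_1+\varepsilon\sum_{l\ge2}\{(u_l-a_l)^2+s_l\}\Big].$$

Let $m'=m-b$ and $k=(m+1)/2-b$. From now on, $Q^-$ and $Q^+$ denote the $k$-th smallest and $k$-th largest values among the $m'$ uncorrupted subsets. With $Q^0(F,G)=J_0(F)-J_0(G)$, the median in (1) equals

$$\max\{Q^-,\ \min(Q^0,Q^+)\}.\tag{B.1}$$

Put $q^\pm(v)=Q^\pm\{v^\top z_j\}$. For $F=(u,s)$ and $G=(u+xv,s')$, where $x\ge0$ and $|v|=1$,

$$Q^\pm(F,G)=x\{q^\pm(v)-v^\top u\}-x^2/2+D(s)-D(s').\tag{B.2}$$

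Let $e_1,\dots,e_p$ be the standard basis, and define

$$\psi_\pm=\max_{|v|=1}\{q^\pm(v)-v^\top a\}_+,\qquad\psi_0=\inf_u\max_{|v|=1,\ v\perp e_1}\{q^+(v)-v^\top u\}.$$

Since $q^+(-v)=-q^-(v)$, every unit vector $v\perp e_1$ satisfies

$$0\le\tfrac12\{q^+(v)-q^-(v)\}\le\psi_0\le\psi_+.\tag{B.3}$$

Finally, put $\eta=3\varepsilon\psi_+^2$ and
$$\phi(\tau)=d\Big(\frac1{1+\tau}\Big)=\frac12\int_0^\tau\frac{y\,dy}{(1+y)^2}.$$

**Lemma 5.** *If $|a|\le\sqrt{N'}$, then*

$$\inf_{\mathcal Q}\Psi\le\max\Big\{p\phi(\tau)+\frac{\psi_-^2}2,\ \frac{\psi_+^2}{2(1+w)}\Big\}.\tag{B.4}$$

*If $F=(u,s)\in\mathcal Q$ has $s_1>\eta$ and $|u|+\psi_0\le\sqrt{N'}$, then*

$$\Psi(F)\ge\frac{\psi_0^2}2-\frac\eta2\Big(\frac1{s_1-\eta}-1\Big).\tag{B.5}$$

*Proof.* Take $F_0=(a,s^0)$, where $s_1^0=1/(1+\tau)$ and $s_l^0=1/(1+w)$ for $l\ge2$. The vector $s^0$ minimizes
$$\tilde D(s)=D(s)+\tfrac12\Big(\tau s_1+w\sum_{l\ge2}s_l\Big).$$
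By (B.2), $Q^-(F_0,G)\le D(s^0)+\psi_-^2/2$, and $D(s^0)\le p\phi(\tau)$. For $G=(a+xv,s')$, since $\tau/K\le1$ and $\varepsilon\le1$,

$$\min(Q^0,Q^+)\le\frac\tau KQ^0+\Big(1-\frac\tau K\Big)Q^+\le\psi_+x-\frac{1+w}2x^2+\tilde D(s^0)-\tilde D(s')\le\frac{\psi_+^2}{2(1+w)}.$$

Together with (B.1), this proves (B.4).

For (B.5), choose a unit vector $v\perp e_1$ with $q^+(v)-v^\top u\ge\psi_0$. Let $g=u+\psi_0v$ and $G=(g,s-\eta e_1)$, which belongs to $\mathcal Q$. Put $I=d(s_1)-d(s_1-\eta)$. By (B.2), $Q^+\ge\psi_0^2/2+I$.

Also $v^\top(u-a)\le\psi_+-\psi_0$, so
$$|g-a|^2-|u-a|^2\le2\psi_0\psi_+-\psi_0^2\le\psi_+^2.$$
Since $g_1=u_1$ and $K\varepsilon\ge1$, it follows that
$$Q^0\ge-\frac{1+K\varepsilon}2\psi_+^2+\frac{K\eta}2+I=\Big(K\varepsilon-\frac12\Big)\psi_+^2+I\ge\frac{\psi_0^2}2+I.$$
Thus $\Psi(F)\ge\psi_0^2/2+I$ by (B.1). Convexity of $d$ gives $I\ge\eta\,d'(s_1-\eta)$, which is (B.5). ∎

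In both applications below, $|a|$ and $\psi_0$ are at most $2\max_j|z_j|$, which is $o_{\mathbb P}(\sqrt N)$ by (A.1). Also $\hat\mu=o_{\mathbb P}(1)$ by Theorem 1, uniformly over corruptions. The norm restrictions in Lemma 5 therefore hold for $a$ and for every minimizer, with probability tending to one.

### B.3 Proof of Part (a)

**The corruption.** Here every $z_j$ is orthogonal to $e_1$. Choose $a\perp e_1$ to attain the infimum defining $\psi_0$. This is possible because the continuous function being minimized is at least $|u|-\max_j|z_j|$ on $e_1^\perp$. Define
$$\gamma_0=\min_{|v|=1,\ v\perp e_1}\{q^+(v)-q^-(v)\},$$
and suppose that $\gamma_0>0$. Then $\psi_+=\psi_0\ge\gamma_0/2$ and $\psi_-\le(\psi_0-\gamma_0)_+$. Hence $\psi_0^2-\psi_-^2\ge\psi_0\gamma_0/2$.

Choose $\tau$ so that $3\phi(\tau)=\psi_0\gamma_0/8$. The first entry in (B.4) is then at most $\psi_0^2/2-\psi_0\gamma_0/8$. For all sufficiently small $\varepsilon$, we obtain
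$$\inf_{\mathcal Q}\Psi\le\frac{\psi_0^2}{2(1+w)}\le\frac{\psi_0^2}2-\frac{\tau\varepsilon\psi_0^2}4.$$
Comparing this with (B.5), where $\eta=3\varepsilon\psi_0^2$, shows that every minimizer has $\hat s_1\le\eta+1/(1+\tau/6)$.

Take $\varepsilon$ so small that this bound is at most $1/(1+\tau/7)$. Since $N\hat\sigma_1^2\le\hat s_1$ and $d$ decreases on $(0,1]$,

$$\mathcal K\ge\phi(\tau/7)\ge\phi(\tau)/49=c\,\psi_0\gamma_0.\tag{B.6}$$

The middle inequality follows from the integral formula for $\phi$.

**Lower bound on $\gamma_0$.** For a unit vector $v\perp e_1$, the variable $v^\top y$ is standardized and has bounded third moment. Its characteristic function is bounded in modulus by $(1+x^2)^{-1/2}$ at frequency $x$. By Lemma 4, $q^+(v)-q^-(v)$ is stochastically at least
$$\sqrt{mN/N'}\,\{U_{(k+b)}-U_{(k)}-2/N\},$$
where the order statistics come from $m'$ uniform variables. By the Chernoff bound, this spacing is at least $b/(2m)$, except with probability $e^{-b/6}\le m^{-13/6}$.

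Take a union bound over a net of the circle with mesh $m^{-2}$ and $O(m^2)$ points. The functions $q^\pm$ have Lipschitz constant at most $\max_j|z_j|$. This is $O_{\mathbb P}(m)$, because $\mathbb E\sum_j|z_j|^2\le2m^2$. Therefore

$$\mathbb P\{\gamma_0\ge b/(4\sqrt m)\}\to1.\tag{B.7}$$

**Lower bound on $\psi_0$.** Let $\mathsf m(v)$ be the sample median of the uncorrupted values $v^\top z_j$. It is odd in $v$ and satisfies $\mathsf m(v)\le q^+(v)$. Put
$$\Xi=\mathsf m(e_2)+\mathsf m(e_3)-\mathsf m(e_2+e_3).$$
The vectors $e_2$, $e_3$ and $-e_2-e_3$ sum to zero, as do their negatives. Summing $q^+(v)-v^\top u$ over each triple gives $|\Xi|\le(2+\sqrt2)\psi_0$.

The three statistics in $\Xi$ are rescaled sample medians of gamma variables with shapes $n$, $n$ and $2n$. Express the distribution function of each median through the number of observations below a threshold, and apply the multivariate Lindeberg theorem to these counts. After centering and scaling, the medians have a joint Gaussian limit. Its correlation matrix is that of
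$$\operatorname{sgn}Z_1,\quad\operatorname{sgn}Z_2,\quad\operatorname{sgn}(Z_1+Z_2)$$
for independent standard normal $Z_1,Z_2$. The off-diagonal entries are $0,\frac12,\frac12$, so this matrix is nonsingular. Consequently,
$$\Xi=\sqrt{\frac{mN}{m'N'}}\Big\{-(2g_n-g_{2n})\sqrt{m'/n}+Z_{m,n}\Big\},$$
where $Z_{m,n}$ converges in law to a nondegenerate centered normal variable.

Since $2g_n-g_{2n}\to1/3$, a small constant $c$ gives $|\Xi|\ge c(1+\sqrt{m/n})$ with probability eventually at least $0.95$. Combining this with (B.6), (B.7) and $\psi_0\ge\gamma_0/2$ yields
$$\mathcal K\ge c\,\frac b{\sqrt m}\Big(\frac b{\sqrt m}+1+\sqrt{\frac mn}\Big)=c\,b\,(\alpha+m^{-1/2}+n^{-1/2}).\qquad∎$$

### B.4 Proof of Part (b)

Take $a=0$ and put
$$\bar r=\sqrt m\,\Phi^{-1}\Big(\frac{m+1}{2m'}\Big)\asymp\frac b{\sqrt m}\to\infty.$$
The VC inequality and $b\gg\sqrt m$ give $q^+(v)=\{1+o_{\mathbb P}(1)\}\bar r$, uniformly over unit vectors $v$. Thus $\psi_-=0$ with probability tending to one. By (B.3), both $\psi_0$ and $\psi_+$ equal $\{1+o_{\mathbb P}(1)\}\bar r$.

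Choose the nonrandom value $\tau$ with $2\phi(\tau)=\bar r^2/4$, and take $\varepsilon=1/\tau$. Then $w=1$. Since $2\phi(\tau)\le\log(1+\tau)$, we have $\tau\ge e^{\bar r^2/4}-1$.

Inequality (B.4) gives $\inf\Psi\le\{1/4+o_{\mathbb P}(1)\}\bar r^2$. If a minimizer had $\hat s_1\ge2\eta$, then (B.5) would give $\inf\Psi\ge\psi_0^2/2-1/2$. With probability tending to one, these bounds are incompatible. Hence
$$N\hat\sigma_1^2\le\hat s_1<6\psi_+^2/\tau\le e^{-\bar r^2/5}.\qquad∎$$

## Appendix C: Proof of Theorem 4

We return to the notation of Appendix A, with $\Lambda_j$ as in (6) and $h_l=(H_c)_{ll}$. For the two-stage method, $\hat F$ denotes the minimizer before rescaling. Rescaling leaves the mean unchanged, and $\mathcal K=D(\hat s)$ still holds.

**Verification of (P1) and (P2).** Property (P1) is Jensen's inequality for the log-sum-exp function. For (P2), let $q_F(S\mid x)\propto\exp\{\mathbb E_F\ell_S^c(\theta,x)\}$. Differentiation gives
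$$h_{jl}(F)=-\frac1n\sum_{i\in\mathcal H_j}\sum_Sq_F(S\mid X_i)\,\mathbb E_F\partial_{ll}\ell_S^c(\theta,X_i).$$

Let $F,F'$ have $\varrho\le2M$, and let $\mathsf d$ be the Euclidean distance between their parameters $(\mu,\sigma)$. Couple them through a common standard normal vector. Condition 6 gives
$$|(\mathbb E_F-\mathbb E_{F'})\ell_S^c|\le CW\mathsf d,\qquad|(\mathbb E_F-\mathbb E_{F'})\partial_{ll}\ell_S^c|\le M\mathsf d,\qquad|\mathbb E_F\partial_{ll}\ell_S^c|\le CW.$$
The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $h_{jl}$ has Lipschitz constant at most $Cn^{-1}\sum_{i\in\mathcal H_j}W(X_i)^2$.

All moments of $W$ are finite. By Rosenthal's and Markov's inequalities, this average exceeds $\mathbb EW^2+1$ with probability $O(n^{-2\gamma})$. It is therefore bounded for all $j$, except with probability $O(n^{-\gamma})$.

Next, $h_{jl}(\theta^*,0)$ is an average of i.i.d. sub-exponential variables with mean $h_l$. Bernstein's inequality gives the required deviation bound. Differentiating $\ell=\log\sum_Se^{\ell_S^c}$ twice shows that $H_c-H$ is the expected conditional covariance of $\nabla\ell_S^c(\theta^*,X)$. Thus $c\le h_l\le C$, and (P2) holds.

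Part (a) now follows from Appendix A with $\lambda=m$.

**Proof of part (b).** Take $\lambda=1$ and $t=\gamma\log n$. Steps 1 and 2 of Appendix A apply, with $c/\sqrt n\le r\le C\sqrt{\log n/n}$ and $\epsilon^2\le C\log n/n$. Step 2 gives the KL bound when $b=0$.

Let $G=(g,s')\in\mathcal Q_0$ have mean $\mu$. We compare $J_j(g,\mathbf 1)$ with $J_j(F^*)$ using (A.2).

- By Taylor's theorem and (A.1), $-n\{L_j(\mu)-L_j(\theta^*)\}\ge-g^\top z_j+c|g|^2$.
- By (P2), the integral term in $-n\Lambda_j$ changes by at most $C|\mu-\theta^*|\le Cr|g|$.
- At $s=\mathbf 1$, we have $\partial_{u_l}\mathbb E_F\tilde\pi=\sqrt{h_l}\,\mathbb E_F(Z_l\tilde\pi)=O(r)$, because $\omega=0$. So the prior term changes by at most $Cr|g|$.

Together with (A.4) and Young's inequality, these bounds give
$$J_j(G)-J_j(F^*)\ge cV(G)-g^\top z_j-C\epsilon^2.$$
By Lemma 3,
$$Q^+(F^*,G)\le C(\Delta^2+\epsilon^2)-cV(G)\qquad\text{for }G\in\mathcal Q_0.$$
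Outside $\mathcal Q_0$, the left side is negative by (A.7). Since $\hat F\in\mathcal Q_0$,
$$cV(\hat F)-C(\Delta^2+\epsilon^2)\le\Psi(\hat F)\le\Psi(F^*)\le C(\Delta^2+\epsilon^2).$$
Therefore
$$n|\hat\mu-\theta^*|^2+\mathcal K=V(\hat F)\le C\Big(\alpha^2+\frac{\log n}m+\frac{\log n}n\Big),$$
which gives the remaining claims. ∎
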